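# Exact Speed Limits for Online Differentially Private Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A private online conformal predictor should keep long-run coverage without knowing the scale of the scores, and its intervals should shrink when that scale falls. We determine exactly how fast they can shrink.

Suppose each user privatizes her miscoverage indicator, with report law $Q_0$ when covered and $Q_1$ when missed. Among predictors with long-run coverage $1-\alpha$ on all bounded streams, the best exponential rate at which expected width can forget past scores is $\mathrm{KL}((1-\alpha)Q_0+\alpha Q_1\|Q_0)$. A tuning-free betting rule attains it. With a trusted curator, the limit is $\alpha\epsilon$ under pure $\epsilon$-differential privacy, and there is no limit under Gaussian differential privacy. Every rate below the limit is compatible with arbitrarily small average pinball regret on the logarithmic scale.

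We then let the log-volatility of the scores be a random walk with light-tailed steps. Under local or pure central privacy, long-run coverage almost surely forces a power-law tail on the ratio of width to volatility. We find the optimal tail index, which is approached by predictors given moment bounds on the steps. For Gaussian steps of standard deviation $\nu$ and Gaussian coverage reports with budget $\mu$, the index is $\mu\sqrt\alpha/\nu$. If $\nu>\mu\sqrt\alpha$, every predictor that gets long-run coverage from these reports has infinite long-run average relative width.

The local results allow personal budgets that are public, i.i.d., independent of the data, and bounded away from zero and infinity.

## 1. Introduction

Online conformal prediction adjusts a score threshold so that a prescribed fraction of the observations in a stream is covered. Zhang et al. (2025a) proposed a private version. Each user adds Laplace or Gaussian noise, at a level of her choice, to the pinball subgradient. A coin-betting rule then turns the noisy subgradients into thresholds. The method is meant to follow changing volatility without a learning rate or a known scale.

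Their theory concerns privacy and coverage. Coverage says nothing about width, and their reported widths are erratic under strong privacy: one entry of their Table 17 has mean 21.8 and standard deviation 37.9. This raises two questions.

1. **Recovery.** When the scores become small, how quickly can private intervals follow?
2. **Persistent drift.** When volatility never stops changing, can private intervals stay within a constant factor of the oracle's on average?

In both, the difficulty is that privacy noise can make a calm period look like a volatile one. We find the exact cost of this confusion. Our **contributions** are as follows.

- **The optimal forgetting rate on arbitrary bounded streams.** We determine it for privatized coverage indicators, for general local protocols and for a trusted curator. In the two local models, a one-line betting rule attains it. The coverage indicator is an optimal thing to privatize here.

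- **Compatibility with accuracy.** A variant of the rule achieves any smaller rate together with arbitrarily small average pinball regret on the logarithmic scale. The average regret cannot be made to vanish.

- **The optimal tail index under random-walk volatility.** We determine which moments of relative width can have a finite time average, apart from one boundary exponent. The impossibility holds almost surely, even for predictors that know the law of the stream. With a common budget, the coverage indicator now carries exactly a fraction $\alpha$ of the information available under the same local guarantee.

Section 2 discusses earlier work and Section 3 defines the models. Sections 4 and 5 answer the two questions, and Section 6 evaluates the limits for standard mechanisms. The proofs are in Appendix B.

## 2. Related Work

Gibbs & Candès (2021) obtained long-run coverage on arbitrary streams. Betting and portfolio versions remove the learning rate (Podkopaev et al., 2024; Liu et al., 2026; Bharti et al., 2026). Limits on efficiency without privacy are studied by Srinivas (2026), Liang et al. (2026) and Gui et al. (2026).

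Private conformal prediction and quantile estimation have been studied mainly for a fixed sample or distribution (Angelopoulos et al., 2022; Penso et al., 2025; Aamand et al., 2025; Cho & Awan, 2026). The closest papers are Zhang et al. (2025a) and its successor based on binary inquiries (Zhang et al., 2025b). We adopt their setting but use none of their theorems. Jun & Orabona (2019) and van der Hoeven (2019) give parameter-free regret bounds with noisy gradients. To our knowledge, no earlier work identifies the forgetting rate or the width tails of private online conformal prediction.

Several of our tools are classical. The bet is Kelly's (1956), and multiplicative scale updates appear in adaptive quantization (Goodman & Gersho, 1974). Our low-regret variant combines the statistic of Page (1954) with a potential in the spirit of Kapralov & Panigrahy (2011). The lower bounds use the change of measure behind Stein's lemma and quickest detection (Lorden, 1971). Private change detection is studied by Cummings et al. (2018) and Berrett & Yu (2021).

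Section 5 is analogous to the data-rate theorems of control (Nair & Evans, 2004). In particular, Sahai & Mitter (2006) showed that error exponents govern which moments can be stabilized over a noisy channel. In our problem the prediction set is also the query, so the coverage requirement restricts the information that can be collected.

## 3. Preliminary

Fix $\alpha\in(0,1/2)$. In round $t$, the predictor issues a threshold $q_t$ and the set $\{y:S(X_t,y)\le q_t\}$. The score is $S_t=S(X_t,Y_t)\ge0$ and the miss indicator is $M_t=\mathbf 1\{S_t>q_t\}$. For absolute residuals, the width is $2q_t^+$. The stream may choose $S_t$ knowing the whole past $\mathcal F_{t-1}$, but before any other randomness of round $t$ is drawn.

**Definition 3.1.** A predictor is *valid* if $T^{-1}\sum_{t\le T}M_t\to\alpha$ almost surely on every bounded stream. The predictor is not told the bound.

A mechanism is $\epsilon$-DP if its output laws on neighboring inputs are within a factor $e^\epsilon$ of each other. It is $\mu$-GDP if these laws are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ (Dong et al., 2022). For a local mechanism, any two inputs are neighbors.

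**Definition 3.2.** We consider three feedback models.

1. **Bit.** User $t$ announces a pair of laws $Q^t=(Q_0^t,Q_1^t)$, receives $q_t$, and reports $Z_t\sim Q^t_{M_t}$. The predictor learns nothing else. The noisy subgradient $\alpha-M_t+\text{noise}$ of Zhang et al. (2025a) is such a report.
2. **Local.** User $t$ announces a budget $\epsilon_t$ or $\mu_t$. The predictor chooses $q_t$ and any local mechanism with that guarantee, which the user applies to $S_t$. Here $Q^t$ denotes the *canonical pair*: binary randomized response at level $\epsilon_t$, or $(N(0,1),N(\mu_t,1))$.
3. **Central.** The predictor sees all past scores. The whole threshold sequence must be $\epsilon$-DP, or $\mu$-GDP, with respect to changing one score.

**Assumption 3.3.** In the first two models, the pairs $Q^t$ are i.i.d., and each is independent of the past and of $S_t$. There is a constant $\bar\chi<\infty$ such that $Q_0^t$ and $Q_1^t$ are mutually absolutely continuous, their total variation distance is at least $1/\bar\chi$, and $\int(dQ^t_i/dQ^t_j)^2\,dQ^t_j\le\bar\chi$ for $i\ne j$.

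Laplace noise, Gaussian noise and randomized response satisfy these bounds when the budgets lie in a compact subset of $(0,\infty)$. We use standard composition and post-processing, and the following facts.

**Lemma 3.4** (Kairouz et al., 2015; Dong et al., 2022).

1. *For any two inputs of a local $\epsilon$-DP or $\mu$-GDP mechanism, some Markov kernel maps the canonical pair to the two output laws.*
2. *Under a change of $d$ inputs, an $\epsilon$-DP mechanism is $d\epsilon$-DP and a $\mu$-GDP mechanism is $d\mu$-GDP.*

Write $Q^t_\alpha=(1-\alpha)Q_0^t+\alpha Q_1^t$ and $K_t=\mathrm{KL}(Q_1^t\|Q_0^t)$. Our results are expressed through the two rates in Table 1.

*Table 1. Information rates. The weight $w$ ranges over $[0,1]$-valued functions of $Q^t$.*

| Model | $I_0$ (arbitrary streams) | $I_1$ (random-walk volatility) |
|---|---|---|
| Bit | $\mathbb E\,\mathrm{KL}(Q^t_\alpha\Vert Q^t_0)$ | $\max\{\mathbb E[wK_t]:\mathbb Ew\le\alpha\}$ |
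| Local | $\mathbb E\,\mathrm{KL}(Q^t_\alpha\Vert Q^t_0)$ | $\mathbb EK_t$ |
| Central, $\epsilon$-DP | $\alpha\epsilon$ | $\epsilon$ |
| Central, $\mu$-GDP | $\infty$ | $\infty$ |

With a common mechanism, the bit model has $I_1=\alpha K_1$.

## 4. The speed limit on arbitrary streams

Fix a moment $p>0$. The case $p=1$ concerns expected width.

**Definition 4.1.** A predictor *forgets at rate* $\gamma>0$ if there is a constant $C$ such that, for every deterministic bounded stream and every $t$,
$$
\mathbb E(q_t^+)^p\le C\Big(1+\sum_{u<t}e^{-\gamma(t-u)}S_u^p\Big).\tag{1}
$$

Thus the width is controlled by an exponentially weighted average of past scores, uniformly over their scale.

In the bit and local models, let the user report $Z_t\sim Q^t_{M_t}$ and put $\Lambda_t=(dQ_1^t/dQ_0^t)(Z_t)$. Our basic rule is
$$
W_1=1,\qquad W_{t+1}=W_t\,(1-\alpha+\alpha\Lambda_t)\,e^{-I_0},\qquad q_t=W_t^{1/p}-1.\tag{2}
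$$
It bets that users are missed at rate $\alpha$, against the hypothesis that nobody is missed. While nobody is missed, expected wealth decays at rate $I_0$. The increment of $\log W_t$ is also an unbiased estimate of a fixed multiple of $M_t-\alpha$, which gives coverage.

Rule (2) keeps fluctuating on stationary data. Algorithm 1 slows it down, except when a drawdown statistic suggests that the scale has fallen. It works on blocks of $L$ rounds, and block $n$ produces an increment $H_n$:

- In the bit and local models, $L=1$ and $H_n=\log(1-\alpha+\alpha\Lambda_{n+1})-I_0$.
- In the central model, $H_n=\lambda(N_n+Z_n-\alpha L)$, where $N_n$ counts the misses in the block. The noise $Z_n$ is Laplace with scale $1/\epsilon$, in which case $0<\lambda<\epsilon$, or $N(0,\mu^{-2})$, in which case any $\lambda>0$ is allowed.

---

**Algorithm 1** Private conformal prediction by likelihood-ratio betting

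**Input:** $\alpha$, $p$; $\eta,\delta\in(0,1]$; $\kappa,A>0$. Let $\varphi(u)=\kappa^{-1}\log(1+e^{\kappa(u-A)})$.

**Initialize:** $G_0=U_0=0$.

**For** $n=0,1,\dots$:

1. Set $x_n=\eta G_n-(1-\eta)\varphi(U_n)$.
2. Issue $q_t=e^{x_n/p}-1$ in rounds $nL+1,\dots,(n+1)L$, and obtain $H_n$.
3. Set $G_{n+1}=G_n+H_n$ and $U_{n+1}=(U_n-H_n-\delta)^+$.

---

For $\eta=1$, the parameters $\delta,\kappa,A$ play no role, and the local version is (2). We measure accuracy by the pinball loss on the logarithmic scale,
$$
\ell_t(q)=(\alpha-\mathbf 1\{S_t>q\})\log\frac{1+q}{1+S_t}.
$$

**Theorem 4.2.** *Algorithm 1 is private in each model.*

1. *In the bit and local models, rule (2) is valid and forgets at rate $I_0$.*
2. *In every model, for all $\gamma\in(0,I_0)$ and $\tau>0$, the parameters can be chosen so that Algorithm 1 is valid, forgets at rate $\gamma$, and satisfies*
$$
\mathbb E\sum_{t\le T}\{\ell_t(q_t)-\ell_t(q)\}\le\tau T+C\log^2(1+q)
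$$
*for every bounded stream, every fixed $q\ge0$ and every multiple $T$ of $L$.*

*In both cases, every stream in $[0,D]$ satisfies $\mathbb E|\sum_{t\le T}(M_t-\alpha)|\le C\{\sqrt T+\log(1+D)\}$. The constants do not depend on the stream, $D$ or $T$.*

No valid predictor forgets faster.

**Theorem 4.3.** *Let $I_0<\gamma<\infty$. There is $d_0$ with the following property. For every valid predictor, every $D>0$ and every $d\ge d_0$, some deterministic $\{0,D\}$-valued stream and some time $t>d$ satisfy*
$$
S_{t-d}=\dots=S_{t-1}=0\qquad\text{and}\qquad\mathbb P(q_t\ge D)\ge e^{-\gamma d}.
$$
*Consequently, in each model and for every $p>0$, the supremum of the forgetting rates of valid predictors is exactly $I_0$.*

*Remark 4.4.* The term $\tau T$ cannot be replaced by $o(T)$. Suppose (1) holds with some $\gamma>0$. Take the constant stream $D$ and replace the $d$ scores before round $t$ by zero. For suitably large fixed $d$ and $D$, Markov's inequality gives $\mathbb P(q_t\le D/2)\ge1/2$ on the modified stream. On the constant stream, this probability is then at least some $c>0$ for all $t>d$. Centrally this follows from group privacy, and locally Cauchy–Schwarz gives $c=\bar\chi^{-d}/4$. The regret against $q=D$ is therefore linear.

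## 5. The speed limit under changing volatility

We now let the scale move in every round. Write
$$
S_t=\sigma_t\xi_t,\qquad s_t=\log\sigma_t,\qquad\Delta_t=s_t-s_{t-1},\qquad R_t=q_t^+/\sigma_t,
$$
where $\sigma_0$ is fixed and $\sigma_t$ is unobserved. We call $R_t$ the relative width.

In the *random-walk model* (cf. Harvey et al., 1994), the steps $\Delta_t$ are i.i.d. and nondegenerate, with mean $m$ and all exponential moments finite. The $\xi_t$ are i.i.d. and positive, with $\mathbb E|\log\xi_t|<\infty$. The two sequences are independent of each other and of all other randomness. An oracle that knows $\sigma_t$ covers with constant relative width.

Define
$$
V(p)=\log\mathbb Ee^{-p(\Delta_1-m)}.
$$
On $p\ge0$, this function increases strictly from $0$ to $\infty$. Let $p^*$ solve
$$
V(p^*)=I_1,\tag{3}
$$
with $p^*=\infty$ if $I_1=\infty$.

**Theorem 5.1.** *In the random-walk model, let $p>p^*$. There is $y_0$ such that the following holds for every predictor. Almost surely on the event $\limsup_TT^{-1}\sum_{t\le T}M_t\le\alpha$,*
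$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbf 1\{R_t\ge y\}\ge y^{-p}\quad\text{for all }y\ge y_0,\qquad\text{and}\qquad\frac1T\sum_{t\le T}R_t^p\to\infty.
$$

The heavy tail thus appears along almost every sample path. The matching predictor is Algorithm 2 in Appendix A. It needs only conditional moment bounds, so the volatility may be dependent or react to past reports.

**Theorem 5.2.** *Let $p>0$ and $a+pb<I_1$. Algorithm 2, given $(\alpha,p,a,b)$, is private and valid. Suppose that for some finite $\Gamma$, unknown to the algorithm, and all $t$,*
$$
\mathbb E[e^{-p\Delta_t}\mid\mathcal F_{t-1}]\le e^a,\qquad
\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\le b,\qquad
\mathbb E[e^{2p|\Delta_t|}+|\log\xi_t|\mid\mathcal F_{t-1}]\le\Gamma.\tag{4}
$$
*Then almost surely $T^{-1}\sum_{t\le T}M_t\to\alpha$, and $\limsup_TT^{-1}\sum_{t\le T}R_t^{p'}<\infty$ for every $p'\in(0,p)$.*

In the random-walk model, (4) holds with $b=m$ and $a=V(p)-pm$. Then $a+pb=V(p)$, and the two theorems meet.

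**Corollary 5.3.** *In the random-walk model, long-run coverage and a finite long-run $p$-th moment of relative width can be achieved together if $p<p^*$. They cannot if $p>p^*$.*

## 6. Examples

**Recovery with Gaussian reports.** Let $\hat g_t=\alpha-M_t+N(0,\mu^{-2})$. Rule (2) uses $\Lambda_t=\exp\{\mu^2(\alpha-\hat g_t-1/2)\}$. The variational formula for KL and the inequality $\mathrm{KL}\le\chi^2$ give
$$
\alpha^2\mu^2/2\le I_0\le\alpha^2(e^{\mu^2}-1).
$$
At $\alpha=0.1$ and $\mu=0.5$, the weights in (1) must have a half-life above 240 rounds, for every valid local protocol.

**Gaussian volatility steps.** If $\Delta_t$ is Gaussian with standard deviation $\nu$, then $p^*=\sqrt{2I_1}/\nu$. The average relative width can be kept finite when $\nu$ is below the value in Table 2. It is infinite when $\nu$ is above that value.

*Table 2. Critical standard deviation of the steps, for a common budget.*

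| Feedback | Critical $\nu$ |
|---|---|
| Coverage bit, Gaussian noise | $\mu\sqrt\alpha$ |
| Coverage bit, Laplace noise | $\sqrt{2\alpha(\epsilon-1+e^{-\epsilon})}$ |
| Any local $\mu$-GDP mechanism | $\mu$ |
| Any local $\epsilon$-DP mechanism | $\sqrt{2\epsilon\tanh(\epsilon/2)}$ |
| Central $\epsilon$-DP | $\sqrt{2\epsilon}$ |
| Central $\mu$-GDP | $\infty$ |

At $\alpha=0.1$ and $\mu=0.5$, coverage reports have critical value about $0.158$. Asking about a threshold other than the issued one raises it to $0.5$ at the same privacy level.

**Personal budgets.** Zhang et al. (2025a, Appendix C.2.6) suggest that the largest budget governs utility. For optimal predictors, Table 1 gives a precise answer. The forgetting rate is an average over all users, whereas the tail index in the bit model depends only on the least private $\alpha$-fraction. For their choice $\mu_t\sim\mathrm{Unif}(0.5,2)$ and $\alpha=0.1$, we get $I_1\approx0.185$. The constant budgets $2$ and $0.5$ give $0.2$ and $0.0125$.

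## 7. Conclusion

Local privacy and pure central privacy put an exact limit on how quickly valid prediction intervals can shrink. Under random-walk volatility, they also force power-law widths, with optimal index given by (3).

Several points remain open. We have not settled the boundary $p=p^*$, or whether the pure central forgetting rate is attained. The multiplicative constants are not optimized and may be large near the limits. Algorithm 2, unlike rule (2), needs bounds on the drift. Budgets that depend on the data are not covered.

## Impact Statement

Long-run coverage does not imply equal coverage across users. With personal budgets in the bit model, Algorithm 2 deliberately places most of its misses on the least private users. This should be weighed before any deployment.

# Appendix

## A. Algorithm for changing volatility

The algorithm has two parts. A tracker maintains a level $e^{z_n}$ during block $n$, and a controller turns this level into thresholds with the right coverage.

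For a pair of laws $(P_0,P_1)$, let $h$ be $\log(dP_1/dP_0)$ clipped to $[-k,k]$, minus $e^{-k}$. Then
$$
\mathbb E_{P_0}e^h\le(1+e^{-k})e^{-e^{-k}}\le1,\qquad
\mathbb E_{P_1}h\ge\mathrm{KL}(P_1\|P_0)-k^{-1}\mathbb E_{P_1}\log^2\frac{dP_1}{dP_0}-e^{-k}.
$$
For the pairs $Q^t$, the second moment is at most $\bar\chi+1$, because $x^2\le e^x+e^{-x}$. A report also gives a bounded unbiased estimate of its input bit. With $E=\{dQ_1^t/dQ_0^t>1\}$, this estimate is
$$
\psi=\frac{\mathbf 1_E-Q_0^t(E)}{Q_1^t(E)-Q_0^t(E)}.
$$

Each model supplies a bounded increment $H_n$, a probe indicator $B_t$, and an unbiased estimate $\hat M_t$ of $M_t$ with bounded conditional variance.

- **Bit.** Take $L=1$. Choose $w$ with $\mathbb Ew<\alpha$ and $\mathbb E[wK_t]>a+pb$. Draw $B_t\sim\mathrm{Bernoulli}(w(Q^t))$. Set $H_{t-1}=B_th(Z_t)$ and $\hat M_t=\psi(Z_t)$.
- **Local.** Take $L=1$ and $B_t=0$. With probability $1-\eta$, the user privatizes $\mathbf 1\{S_t>e^{z_{t-1}}\}$ with the canonical pair, and $(H_{t-1},\hat M_t)=(h(Z_t),0)$. Otherwise she privatizes $M_t$, and $(H_{t-1},\hat M_t)=(0,\psi(Z_t)/\eta)$.
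- **Central.** Take $B_t=0$ and let $\hat M_t$ be $M_t$ plus noise. At the end of block $n$, add noise to the number of its scores above $e^{z_n}$. Let $H_n$ be $h$ of this release, for the pair of laws given by the counts $0$ and $L$. Under pure DP, use Laplace noise with budget $\eta\epsilon$ for $M_t$ and $(1-\eta)\epsilon$ for the count. The pair then has divergence at least $(1-\eta)\epsilon L-1$. Under GDP, use Gaussian noise with budget $\mu/\sqrt2$ for each, which gives divergence $\mu^2L^2/4$.

Let $H_n^0$ be the value that $H_n$ would take if no score of the block exceeded $e^{z_n}$, and $H_n^1$ its value if all did. Both are functions of fresh randomness, so they are independent of the past and of the block's scales and scores. Since $a+pb<I_1$, we can choose $\eta$, then $L$, then $k$, so that
$$
\mathbb Ee^{H_n^0}\le1\qquad\text{and}\qquad La<c<\mathbb EH_n^1-Lpb\quad\text{for some constant }c.\tag{5}
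$$

---

**Algorithm 2** Private conformal prediction under changing volatility

**Initialize:** $z_0=0$, $G_0=0$, $J=1$. Let $\beta_t=\sqrt t\log(t+2)$.

**For** each round $t$, lying in block $n$:

1. If $G_{t-1}>\beta_t$, call the round an *alarm* and increase $J$ by one.
2. If $B_t=1$, issue $q_t=e^{z_n}$.
3. If $B_t=0$, issue $q_t=e^{t^2}$ in an alarm, and $q_t=Je^{z_n}\min\{1,1+G_{t-1}/\beta_t\}$ otherwise.
4. Set $G_t=G_{t-1}+\hat M_t-\alpha$.
5. At the end of the block, set $z_{n+1}=z_n+(H_n-c)/p$.

---

## B. Proofs

Constants $C$ may change from line to line.

Both algorithms are private for the same reasons. In the bit and local models, each user sends one report through her own mechanism, and the rest is post-processing. In the central model, given the earlier releases, a score changes one block count by at most one. In Algorithm 2 it also affects one miss indicator, and the two budgets compose to $\epsilon$ or $\mu$.

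### B.1. Proof of Theorem 4.2

**1. The increments.** Condition on the past and on the scores of block $n$. We claim that, for constants $g,\gamma_0>0$,
$$
\mathbb EH_n=g(N_n-\alpha L),\qquad\mathbb Ee^{|H_n|}\le C,\qquad\mathbb Ee^{H_n}=e^{-\gamma_0L}\ \text{ if }N_n=0.\tag{6}
$$

In the bit and local models, let $f=\log(1-\alpha+\alpha\Lambda)$, and let $\mathbb E_j$ average over the mechanism and a report of the bit $j$. Since $e^f=dQ_\alpha/dQ_0$, we have $(1-\alpha)\mathbb E_0f+\alpha\mathbb E_1f=I_0$. The first identity follows with
$$
g=\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\Lambda-1)f]>0,
$$
where positivity holds because $\Lambda-1$ and $f$ have the same sign. Moreover, $f\ge\log(1-\alpha)$, $\mathbb E_0e^f=1$ and $\mathbb E_1e^f\le\bar\chi$. This proves (6) with $\gamma_0=I_0$.

In the central model, (6) holds with $g=\lambda$ and $\gamma_0=\lambda\alpha-L^{-1}\log\mathbb Ee^{\lambda Z_n}$. A suitable $\lambda$ and a large $L$ make $\gamma_0$ exceed any given $\gamma<I_0$.

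For part 1, set $\eta=1$ and $\gamma=I_0$. For part 2, choose $\delta\le L(\gamma_0-\gamma)$. In both cases, $(1-\eta)\delta\le L(\gamma_0-\gamma)$.

**2. Forgetting.** Put $\widetilde W_n=\exp\{\eta G_n-(1-\eta)U_n\}$. For $u\ge0$ we have $u-A\le\varphi(u)\le u+\varphi(0)$, so
$$
e^{-\varphi(0)}\widetilde W_n\le e^{x_n}\le e^A\widetilde W_n.
$$
The inequality $U_{n+1}\ge U_n-H_n-\delta$ gives $\widetilde W_{n+1}\le\widetilde W_ne^{H_n+(1-\eta)\delta}$. A miss in round $t$ of block $n$ means that $e^{x_n}<(1+S_t)^p$. Splitting according to whether $N_n=0$, we get from (6)
$$
\mathbb E\widetilde W_{n+1}\le e^{-\gamma L}\,\mathbb E\widetilde W_n+C\sum_{t\in\text{block }n}\mathbb E(1+S_t)^p.
$$
Iterating and using $(q_t^+)^p\le e^{x_n}$ proves (1). On streams in $[0,D]$, it also gives $\sup_n\mathbb E\widetilde W_n\le C(1+D)^p$.

**3. Coverage.** Let $k\le n$ be the last index with $U_k=0$. Then $0\le U_n=G_k-G_n-\delta(n-k)$, so
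$$
G_n\le G_k\le\eta^{-1}\max_{j\le n}\log\widetilde W_j.
$$

If $G_n<0$, the threshold is negative and $N_n=L$. The increment then has mean $gL(1-\alpha)>0$. By (6), $\mathbb Ee^{-\theta H_n}\le\rho<1$ in this case, for a small fixed $\theta\in(0,1]$. If $G_n\ge0$, the conditional mean of $e^{-\theta G_{n+1}}$ is at most $C$. Hence $\sup_n\mathbb Ee^{-\theta G_n}\le C$.

By Jensen's inequality, these two bounds give $\mathbb E|G_n|\le C\log\{(n+2)(1+D)\}$. By Borel–Cantelli, they give $G_n=O(\log n)$ almost surely. Finally, $G_n-g\sum_{t\le nL}(M_t-\alpha)$ is a martingale whose increments have bounded variance. Validity and the bound on the expected coverage error follow, since an incomplete block contributes at most $L$.

**4. Regret.** Let $x=p\log(1+q)$ and $T=nL$. By convexity of the pinball loss and (6), $pg$ times the expected regret is at most
$$
\mathbb E\sum_{i<n}H_i(x-x_i)=\mathbb E\sum_{i<n}H_i(x-\eta G_i)+(1-\eta)\,\mathbb E\sum_{i<n}H_i\varphi(U_i).
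$$
The first sum on the right equals $xG_n-\eta G_n^2/2+\eta\sum_{i<n}H_i^2/2$. Its expectation is at most $x^2/(2\eta)+C\eta n$, where $C$ depends only on (6).

For the second sum, let $\Phi(u)=\int_{-\infty}^u\varphi$. Since $0\le\varphi'\le\kappa\varphi$, Taylor's theorem gives
$$
\Phi((u+v)^+)\le\Phi(0)+\Phi(u)+\varphi(u)\big(v+\tfrac12\kappa v^2e^{\kappa|v|}\big).
$$
Take $u=U_i$ and $v=-H_i-\delta$. By (6), we can choose $\kappa\le1/2$ so small that the conditional mean of $\frac12\kappa v^2e^{\kappa|v|}$ is at most $\delta$. Then
$$
\mathbb E[H_i\varphi(U_i)]\le\mathbb E\Phi(U_i)-\mathbb E\Phi(U_{i+1})+\Phi(0).
$$
The second sum therefore has expectation at most $(n+1)\Phi(0)\le2n\kappa^{-2}e^{-\kappa A}$. Taking $\eta$ small and $A$ large completes the proof. $\square$

### B.2. Proof of Theorem 4.3

In the bit and local models, a transcript consists of the predictor's random seed, the announced mechanisms and the reports.

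**Lemma B.1.** *Let $P,P'$ be transcript laws that differ only in the conditional laws of $d$ reports. Let $L_k$ be the conditional log-likelihood ratio of the $k$-th such report, and $m_k$ its mean under $P$ given everything before it. Suppose the conditional mean of $e^{L_k}$ is at most $\bar\chi$. Then, for every event $E$, real $x$ and $\delta>0$,*
$$
P'(E)\ge e^{-x-\delta d}\Big\{P\Big(E,\ \sum_km_k\le x\Big)-\frac{\bar\chi+1}{\delta^2d}\Big\}.
$$

*Proof.* Since $L_k^2\le e^{L_k}+e^{-L_k}$, its conditional mean is at most $\bar\chi+1$. By Chebyshev's inequality, the martingale sum $\sum_k(L_k-m_k)$ exceeds $\delta d$ with probability at most $(\bar\chi+1)/(\delta^2d)$. Outside that event, $\sum_km_k\le x$ implies $dP/dP'\le e^{x+\delta d}$. $\square$

Write $I_0(\alpha')$ for the rate with $\alpha$ replaced by $\alpha'$. It is finite and convex in $\alpha'$, hence continuous on $(0,1)$. Choose $\alpha'\in(\alpha,1)$ with $I_0(\alpha')<\gamma$.

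Let the scores be i.i.d., equal to $D$ with probability $\alpha'$ and to $0$ otherwise. Since $S_t$ is independent of $q_t$, we have $\mathbb EM_t\ge\alpha'\mathbb P(q_t<D)$. By validity and bounded convergence, some $t>d$ satisfies
$$
\mathbb P(q_t\ge D)\ge c_0:=\tfrac12(1-\alpha/\alpha').
$$
Let $\mathbb P'$ be the law obtained by replacing $S_{t-d},\dots,S_{t-1}$ with zeros.

In the bit and local models, let $P_0,P_D$ be the laws of one of these $d$ reports at the scores $0$ and $D$, given the past. They are the image of the announced pair $(Q_0,Q_1)$ under a Markov kernel. In the local model this is Lemma 3.4. In the bit model, they either equal that pair or coincide.

The report has law $(1-\alpha')P_0+\alpha'P_D$ under $\mathbb P$ and law $P_0$ under $\mathbb P'$. By data processing, the moment condition of Lemma B.1 holds and $m_k\le\mathrm{KL}(Q_{\alpha'}\|Q_0)$. These upper bounds are i.i.d. and bounded, with mean $I_0(\alpha')$. For each $\delta>0$ and all large $d$, the lemma gives
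$$
\mathbb P'(q_t\ge D)\ge\tfrac12c_0\,e^{-(I_0(\alpha')+2\delta)d}.\tag{7}
$$

In the pure central model, at most $(\alpha'+2\delta/\epsilon)d$ scores are changed, with probability tending to one. Group privacy gives (7) again.

For small $\delta$, the right side of (7) exceeds $e^{-\gamma d}$ for all $d\ge d_0$, where $d_0$ depends on neither the predictor nor $D$. Since $\mathbb P'$ is a mixture over deterministic streams, one of them has the stated property.

Finally, suppose (1) holds at a rate $\gamma'>I_0$, and take $\gamma\in(I_0,\gamma')$. Then $D^pe^{-\gamma d}\le C(1+D^pe^{-\gamma'd})$ for all $D$ and all $d\ge d_0$. Letting $D\to\infty$ and then $d\to\infty$ gives a contradiction. Theorem 4.2 supplies every rate below $I_0$. $\square$

### B.3. Proof of Theorem 5.1

Let $v=V'(p)>0$, and fix $0<\delta<\min\{1-\alpha,v/2\}$. Constants in this proof do not depend on $\delta$, $d$ or the predictor.

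In the bit and local models, $\mathcal F_u$ contains the seed and all scales, scores, mechanisms and reports through round $u$. In the central model, it contains the scales, scores and released thresholds through round $u$, but not the curator's hidden state.

**1. Many windows have few misses.** For $t=u+d$, define
$$
E_t=\Big\{M_t=0,\ \sum_{j=u+1}^tM_j\le(\alpha+\delta)d\Big\}.
$$
We use the record-time argument known as Pliss's lemma. The sums $\sum_{j\le t}(\alpha+\delta-M_j)$ increase by at most one per round. On the coverage event, they reach $(\delta-o(1))T$ by time $T$, so they set at least $(\delta-o(1))T$ strict records. At each record time $t\ge d$, the event $E_t$ occurs. Hence, for every $d$,
$$
\liminf_TT^{-1}\sum_{d\le t\le T}\mathbf 1_{E_t}\ge\delta.\tag{8}
$$

**2. Typical and falling continuations.** Let $\mathcal T(z)$ be the set of continuations of the stream after round $u$ with
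$$
|s_{u+k}-s_u-zk|+|\log\xi_{u+k}|\le\delta d\qquad\text{for }k=1,\dots,d.
$$
By the strong law and $\mathbb E|\log\xi_1|<\infty$, we have $\mathbb P(\mathcal T(m))\to1$ as $d\to\infty$.

Now tilt each step by the density $e^{-p(\Delta-m)-V(p)}$. The tilted mean is $m-v$, so $\mathcal T(m-v)$ has tilted probability tending to one. On that set, the joint density of the tilt is at most $e^{d(pv+p\delta-V(p))}$. Therefore, for large $d$,
$$
\mathbb P(\mathcal T(m-v))\ge\tfrac12e^{d(V(p)-pv-p\delta)}.\tag{9}
$$

**3. The predictor confuses the two.** Condition on $\mathcal F_u$, and fix $\omega\in\mathcal T(m)$ and $\omega'\in\mathcal T(m-v)$. Let $P_\omega,P_{\omega'}$ be the resulting transcript laws on the window. Under $\omega$, the event $E_t$ implies
$$
F_t=\{q_t\ge e^{s_u+(m-\delta)d}\}.
$$
We claim that
$$
P_{\omega'}(F_t)\ge e^{-(I_1+C\delta)d}\{P_\omega(E_t)-C/(\delta^2d)\}.\tag{10}
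$$

*Bit model.* For $k\ge2\delta d/v$, the score of round $u+k$ is no larger under $\omega'$ than under $\omega$. In those rounds, the report laws differ only if $\omega$ is missed and $\omega'$ is covered. The divergence is then $K_{u+k}$. Each earlier round contributes at most $\log\bar\chi$. So for every $\lambda\ge0$, on $E_t$,
$$
\sum_km_k\le C\delta d+\sum_kK_{u+k}M_{u+k}\le C\delta d+\lambda(\alpha+\delta)d+\sum_k(K_{u+k}-\lambda)^+.
$$
Take $\lambda$ to be a $(1-\alpha)$-quantile of $K_1$. The maximum defining $I_1$ is attained by putting weight on the largest values of $K_1$, so $I_1=\lambda\alpha+\mathbb E(K_1-\lambda)^+$. Chebyshev's inequality for the last sum, followed by Lemma B.1, proves (10).

*Local model.* Lemma 3.4 and data processing give the moment condition and $m_k\le K_{u+k}$. The same argument applies with $\lambda=0$.

*Pure central model.* By group privacy, the joint laws of $(q_1,\dots,q_t)$ under the two streams are within a factor $e^{\epsilon d}$. Their marginals on $(q_1,\dots,q_u)$ agree. The conditional laws are therefore within the same factor, for almost every past. This gives (10) for almost every past, which suffices by Fubini's theorem.

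**4. Averaging.** On $F_t\cap\mathcal T(m-v)$, we have $R_t\ge y_d:=e^{(v-2\delta)d}$. Integrate (10) over $\omega\in\mathcal T(m)$ and $\omega'\in\mathcal T(m-v)$, and use (9). This gives
$$
\mathbb P(R_t\ge y_d\mid\mathcal F_{t-d})\ge\tfrac12y_d^{-p}\,e^{d(V(p)-I_1-C\delta)}\{\mathbb P(E_t\mid\mathcal F_{t-d})-r_d\},
$$
where $r_d\to0$ is deterministic and does not depend on $t$ or the predictor.

For any events $A_t\in\mathcal F_t$, the time average of $\mathbf 1_{A_t}-\mathbb P(A_t\mid\mathcal F_{t-d})$ tends to zero almost surely. Indeed, each residue class modulo $d$ gives a bounded martingale difference sequence.

Since $V(p)>I_1$, we can fix $\delta$ with $2c_1:=V(p)-I_1-C\delta>0$. By (8), for all $d$ beyond a deterministic bound,
$$
\liminf_TT^{-1}\sum_{t\le T}\mathbf 1\{R_t\ge y_d\}\ge e^{c_1d}y_d^{-p}
$$
almost surely on the coverage event. The ratio $y_d/y_{d-1}$ is constant, so the tail bound follows for all large $y$. Also, $\liminf_TT^{-1}\sum_{t\le T}R_t^p\ge e^{c_1d}$ for all large $d$, so the limit is infinite. $\square$

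### B.4. Proof of Theorem 5.2

We use a standard martingale strong law. Let $1<r\le2$, and let $\beta_n$ be increasing with $\sum\beta_n^{-r}<\infty$. Martingale differences with uniformly bounded $r$-th moments then have partial sums $o(\beta_N)$ almost surely. This follows from the von Bahr–Esseen inequality, martingale convergence and Kronecker's lemma. Sums over subintervals of $[0,N]$ are consequently $o(\beta_N)$, uniformly.

**Lemma B.2.** *Let $\Psi_n\ge0$ be adapted to $(\mathcal G_n)$, with $\Psi_0$ constant and $\mathbb E[\Psi_{n+1}\mid\mathcal G_n]\le\rho\Psi_n+C_0$ for some $\rho\in(0,1)$. Let $0<s<1$, $r=\min\{2,1/s\}$, and $\beta_n$ be as above. Let $\zeta_n$ be $\mathcal G_{n+1}$-measurable, with $\sup_n\mathbb E|\zeta_n|^r<\infty$ and $\mathbb E[\zeta_n\mid\mathcal G_n]\le c_0+c_1\Psi_n^s$ for constants $c_0,c_1\ge0$. Then almost surely*
$$
\max_{k\le N}\sum_{n=k}^N\Big(\zeta_n-c_0-\frac{c_1C_0^s}{1-\rho^s}\Big)\le o(\beta_N).
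$$

*Proof.* The means $\mathbb E\Psi_n$ are bounded, so $\Psi_n^s$ has bounded $r$-th moments. In particular, $\Psi_n^s=o(\beta_n)$ almost surely. By concavity,
$$
\Psi_{n+1}^s\le\rho^s\Psi_n^s+C_0^s+e_{n+1},
$$
where $e_{n+1}=\Psi_{n+1}^s-\mathbb E[\Psi_{n+1}^s\mid\mathcal G_n]$. Summing gives
$$
(1-\rho^s)\sum_{n=k}^N\Psi_n^s\le(N-k+1)C_0^s+\Psi_k^s+\sum_{n=k}^Ne_{n+1}.
$$
Apply the strong law to $e_{n+1}$ and to $\zeta_n-\mathbb E[\zeta_n\mid\mathcal G_n]$. $\square$

**1. Coverage.** Suppose $S_t\le e^{t^2}$ for all large $t$. This holds for bounded streams. Under (4) it holds almost surely by Borel–Cantelli, since $\mathbb P(s_t>t^2/2)\le C\Gamma^te^{-pt^2}$ and $\mathbb P(\log\xi_t>t^2/2)\le2\Gamma/t^2$.

Let $\pi=\mathbb EB_t<\alpha$ and $\beta_t=\sqrt t\log(t+2)$. Sums of $\hat M_t-M_t$ and of $B_t-\pi$ over subintervals of $[1,T]$ are uniformly $o(\beta_T)$. We use the following observation.

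$(\ast)$ Let $\iota\in\{0,1\}$. Suppose that for all $t\ge t_0$, $G_{t-1}>\iota\beta_t$ implies $M_t\le\bar M_t$. Suppose also that sums of $\bar M_t-\alpha$ over subintervals of $[1,T]$ are at most $o(\beta_T)$. Then $G_T\le(\iota+o(1))\beta_T$.

To see this, let $k$ be the last round in $[t_0,T]$ with $G_{k-1}\le\iota\beta_k$, or $k=t_0$ if there is none. Then
$$
G_T\le\max\{\iota\beta_T,G_{t_0-1}\}+1+\sum_{t=k+1}^T(\bar M_t-\alpha)+o(\beta_T).
$$

In all late alarms, $M_t\le B_t$. So $(\ast)$ gives $G_T\le(1+o(1))\beta_T$. If $G_{t-1}<-\beta_t$, the non-probe threshold is negative, so $M_t\ge1-B_t$. Since $1-\pi>\alpha$, the mirror image of $(\ast)$ gives $G_T\ge-(1+o(1))\beta_T$. Hence $\sum_{t\le T}(M_t-\alpha)=O(\beta_T)$ almost surely.

**2. The tracker is stable.** Assume (4). Put $\mathcal G_n=\mathcal F_{nL}$ and
$$
u_n=z_n-s_{nL},\qquad\Xi_n=\sum_{t\in\text{block }n}(|\Delta_t|+|\log\xi_t|).
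$$
Then $\mathbb E[\Xi_n\mid\mathcal G_n]\le C$, and
$$
u_{n+1}-u_n=\frac{H_n-c}p-\sum_{t\in\text{block }n}\Delta_t,\qquad\mathbb E[e^{2p|u_{n+1}-u_n|}\mid\mathcal G_n]\le C.
$$
If $u_n>\Xi_n$, then $H_n=H_n^0$. If $u_n<-\Xi_n$, then $H_n=H_n^1$. Since $\mathbb P(\Xi_n\ge x\mid\mathcal G_n)\le C/x$, independence and Cauchy–Schwarz give
$$
\mathbb E[e^{p(u_{n+1}-u_n)}\mid\mathcal G_n]\le e^{La-c}+Cx^{-1/2}\qquad\text{on }\{u_n\ge x\},
$$
$$
\mathbb E[u_{n+1}-u_n\mid\mathcal G_n]\ge\frac{\mathbb EH_n^1-c}p-Lb-\frac Cx\qquad\text{on }\{u_n\le-x\}.
$$
By (5), a large fixed $x$ makes the first bound less than one and the second positive. A second-order expansion then gives $\theta\in(0,p]$ such that $\mathbb E[e^{-\theta(u_{n+1}-u_n)}\mid\mathcal G_n]$ is at most a constant less than one on $\{u_n\le-x\}$.

Off the respective events, the conditional means of $e^{pu_{n+1}}$ and $e^{-\theta u_{n+1}}$ are bounded. So both $e^{pu_n}$ and $e^{-\theta u_n}$ satisfy the drift condition of Lemma B.2.

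**3. Alarms stop.** For $A>0$, let $\zeta_n$ count the scores of block $n$ that exceed $e^{z_n+A}$. Such a score requires $\Xi_n>A/2$ or $u_n<-A/2$. Hence
$$
\mathbb E[\zeta_n\mid\mathcal G_n]\le C/A+Le^{-\theta A/4}(e^{-\theta u_n})^{1/2}.
$$
Apply Lemma B.2 with $s=1/2$. For a large enough fixed $A$, its centering constant is below $L(\alpha-\pi)$. Thus $\bar M_t=B_t+\mathbf 1\{S_t>e^{z_n+A}\}$ satisfies the sum condition in $(\ast)$.

Suppose there were infinitely many alarms. Then eventually $J\ge e^A$, so that $G_{t-1}>0$ implies $M_t\le\bar M_t$ for all large $t$. Observation $(\ast)$ with $\iota=0$ gives $G_T\le o(\beta_T)$, which rules out late alarms. This is a contradiction. So $J$ has a finite final value $J_\infty$, and $q_t\le J_\infty e^{z_n}$ for all large $t$.

**4. Width.** Fix $p'\in(0,p)$ and let $s=p'/p$. Now put $\zeta_n=\sum_{t\in\text{block }n}e^{p'(z_n-s_t)}$. By (4),
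$$
\mathbb E[\zeta_n\mid\mathcal G_n]\le C(e^{pu_n})^s,\qquad\mathbb E\zeta_n^{1/s}\le C\,\mathbb Ee^{pu_n}\le C.
$$
Lemma B.2, with the normalizing sequence $n+1$, gives $\limsup_NN^{-1}\sum_{n\le N}\zeta_n<\infty$ almost surely. By step 3, the sum of $R_t^{p'}$ over block $n$ is at most $J_\infty^{p'}\zeta_n$ for all large $n$. The finitely many earlier terms are finite, and the theorem follows. $\square$
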